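# How Far Can a LOT Layer See? A Quadratic Law for the Receptive Field of Orthogonalized Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise orthogonal training (LOT) builds a 1-Lipschitz convolution $W=(VV^*)^{-1/2}V$ from a small kernel $V$. The result usually has infinite support, so it is unclear how far one layer can move information. In this paper, we show that a LOT layer with $c$ channels and kernel radius $r$ can shift a channel by $\Theta(c^2r)$ pixels at any fixed accuracy, and no further. A Cayley layer of the same size is limited to $2cr$ pixels. For large kernels and small error, we determine the constant: the largest shift is asymptotic to $c(c+1)r/2$. The upper bounds come from a sharp Bernstein inequality for polar factors, which holds regardless of conditioning: the mean nuclear norm of $W'$ is at most $c^2r$. In addition, we show that one $3\times3$ LOT layer approximates every 1-Lipschitz filter, using a number of parameters proportional to the number of coefficients of the filter. In particular, $O(\sqrt n)$ channels suffice for every $1\times n$ filter.

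## 1 Introduction

Orthogonal convolutions are a standard component of networks with deterministic $\ell_2$ robustness certificates. Among their parametrizations, LOT [1] replaces the matrix of an unconstrained kernel at each frequency by its unitary polar factor. Xu, Li and Li argue that this map is expressive because it fixes every orthogonal kernel and ignores rescaling. Their argument shows that LOT contains all orthogonal kernels of the nominal size. It leaves open what else LOT contains.

A small example shows that the nominal size is misleading. Let $z$ denote the shift by one pixel and let $\delta>0$. Then
$$
V=\begin{pmatrix}z^{-1}&\delta z\\-\delta z&0\end{pmatrix}
\quad\text{gives}\quad
W=\frac1{\sqrt{1+4\delta^2}}\begin{pmatrix}z^{-1}&2\delta z\\-2\delta z&z^3\end{pmatrix}.
$$
For small $\delta$, a kernel that connects only adjacent pixels moves its second channel by three pixels. The polar factor is discontinuous at singular matrices, so it is not obvious that such shifts are bounded at all. In this work, we ask how far a LOT layer can see, and we find that the answer is quadratic in its *width*.

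**Technical contributions.**

- We construct a single LOT layer that approximates any given 1-Lipschitz filter. With $3\times3$ kernels, the width is proportional to the square root of the number of coefficients of the filter (Theorem 1).
- We prove a Bernstein inequality for the polar factor with the best constant for every $c$ and $r$ (Theorem 2). It gives decay bounds for all square LOT layers, including those that are singular at some frequencies.
- We determine the order of the largest possible shift, and its constant for large kernels and small error (Theorem 3). It follows that a product of Cayley layers needs depth $\Omega(c)$ to match one LOT layer of the same width and kernel size.

## 2 Related Work

**Orthogonal Convolutions.** BCOP [3] and the paraunitary framework [6] build kernels of prescribed finite support. SOC [5] truncates the exponential of a skew-symmetric convolution, and [4] applies the Cayley transform in the Fourier domain. LOT [1] extends the polar parametrization of [2] to convolution operators. Studies of expressiveness in this line mainly ask whether a method covers the orthogonal kernels of a given size. We study the filters of much larger size that it can also produce.

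**Support of the Polar Factor.** Recent work on the Muon optimizer [7, 8] notes that the polar factor of a convolution leaves the support of the kernel, and designs updates that avoid this. In signal processing, the same object appears in the analytic Procrustes problem [9], where growth of the support is also observed [10]. Standard decay bounds for spectral projectors [11] apply to polar factors, but they become vacuous as the smallest singular value tends to zero. Spijker's lemma [12] bounds the arc length of a rational function by its degree, whereas polar factors are generally not rational. We know of no earlier sharp bound in terms of $c$ and $r$ alone, and of no earlier construction whose range is superlinear in $c$.

**Tools from Other Areas.** Our upper bound combines a coupling theorem of Borcea, Brändén and Liggett [14] with the classical method of proving Bernstein inequalities by comparing normal derivatives (see, e.g., [13]). Our constructions use multiplicative perturbation of polar factors [15], the relation between graded matrices and Schur complements [16], and Hessenberg matrices with prescribed leading minors [17]. We prove the versions of these last three facts that we need.

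## 3 Problem Setup

### 3.1 Kernels and LOT Layers

A kernel of width $c$ and radius $r\ge1$ consists of matrices $V_x\in\mathbb R^{c\times c}$, indexed by $x\in\mathbb Z^2$ with $|x|_\infty\le r$. Thus $r=1$ means a $3\times3$ kernel. We identify it with its symbol $V(\theta)=\sum_xV_xe^{ix\cdot\theta}$. We use "radius" in the same way for trigonometric polynomials with complex coefficients, and for each variable separately.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle f\rangle$ for the mean of $f$ over all frequencies. A filter $T$ is 1-Lipschitz exactly when $\|T(\theta)\|\le1$ for all $\theta$.

For an invertible matrix $M$, let $\operatorname{pol}M=(MM^*)^{-1/2}M$. This map ignores positive scalar factors and commutes with multiplication by unitary matrices on either side.

**Definition 1 (LOT layer).** If $\det V\not\equiv0$, the LOT layer of $V$ is the orthogonal convolution with symbol $W(\theta)=\operatorname{pol}V(\theta)$, defined almost everywhere. Its taps $W_x$ are the Fourier coefficients of this symbol.

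**Remark.** When its Newton iteration has converged, the algorithm of [1] evaluates this symbol on a finite frequency grid. All kernels that we construct are invertible at every frequency, so their error bounds hold on every periodic grid.

### 3.2 Reach

**Definition 2 (Implementation and reach).** Let $0<\varepsilon<1$. A layer *$\varepsilon$-implements* an $m\times m$ symbol $T$ if its top-left $m\times m$ block is within $\varepsilon$ of $T$ in spectral norm, almost everywhere. We define $\operatorname{Reach}_\varepsilon(c,r)$ as the supremum of $|x|_\infty$ over the shifts $e^{ix\cdot\theta}$ that are $\varepsilon$-implemented by some LOT layer of width $c$ and radius $r$.

## 4 Long Filters from Small Kernels

In this section, we show that width can replace kernel size.

**Theorem 1 (Long filters).** For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $T$ be a real 1-Lipschitz filter on $m$ channels, with radii $n_1,n_2\ge0$ in the two directions. For every $r\ge1$, some LOT layer of radius $r$ and width
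$$
c\le C_\varepsilon\,m\sqrt{(1+n_1/r)(1+n_2/r)}
$$
$\varepsilon$-implements $T$.

**Remark.** For $r=1$ the layer has $O_\varepsilon\big(m^2(n_1+1)(n_2+1)\big)$ parameters. This is the order of the number of coefficients of $T$, whatever its shape.

The proof is in Appendix A. We describe its three ideas for a scalar filter of length $n$ and $r=1$.

**Zooming in on a Band.** The polar factor ignores a positive scalar even when that scalar depends on the frequency. We may therefore make a Möbius change of frequency and clear the denominators for free. As a result, a polynomial of radius $O(n/J)$ has a polar factor that follows the target on a band of length $O(1/J)$.

**Separating the Bands by Scale.** We place $J$ such polynomials, one per band, in a single row of a matrix, where they share one delay line. We then scale the rows and columns by powers of a small number. In the limit, the polar factor acts on each polynomial separately.

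**Routing the Input.** A Fourier filter bank sends each frequency to the polynomials responsible for it. The filter bank costs $O(J)$ channels and the delay line costs $O(n/J)$. Choosing $J\approx\sqrt n$ gives the theorem.

## 5 Theoretical Analysis

### 5.1 A Sharp Bernstein Inequality

We first work with one frequency variable.

**Theorem 2 (Bernstein inequality for polar factors).** Let $V$ be a complex $c\times c$ trigonometric polynomial of radius $r$ that is invertible at every $\theta$, and let $W=\operatorname{pol}V$. Then
$$
\big\langle\|W'\|_*\big\rangle\le c^2r .
$$
The constant is best possible for all $c$ and $r$, even among real kernels.

The main step is a weighted inequality that does not depend on the size of the matrix.

**Lemma 1.** Let $F$ be an everywhere invertible matrix trigonometric polynomial of radius $R$. Write $F=WP$ with $W=\operatorname{pol}F$, and $W'=iWX$ with $X$ Hermitian. Then
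$$
\left\langle\frac{\operatorname{tr}(|X|P)}{\operatorname{tr}P}\right\rangle\le R .
$$

*Proof.* The function $\|F\|_*=\operatorname{tr}P$ is positive and real analytic. Hence it equals $|e^{g(e^{i\theta})}|$ for some $g$ holomorphic near the closed unit disc.

Fix $\theta_0$. Put $Z=\operatorname{sign}X(\theta_0)$ and $M(\theta)=W(\theta_0)^*F(\theta)$, and define
$$
q(\theta)=\operatorname{Re}\operatorname{tr}M(\theta)+i\operatorname{Im}\operatorname{tr}\big(ZM(\theta)\big).
$$
This is a trigonometric polynomial of radius $R$. For real $a$, the matrix $I\cos a-iZ\sin a$ has norm at most one, so
$$
\operatorname{Re}(e^{-ia}q)=\operatorname{Re}\operatorname{tr}\big((I\cos a-iZ\sin a)M\big)\le\|F\|_* .
$$
Thus $|q|\le\|F\|_*$ everywhere. At $\theta_0$ we have $M=P$ and $M'=iXP+P'$. A product of two Hermitian matrices has real trace, so at this point
$$
q=\operatorname{tr}P,\qquad \operatorname{Im}q'=\operatorname{tr}(|X|P).
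$$

The function $e^{iR\theta}\overline{q(\theta)}$ is a polynomial in $z=e^{i\theta}$. Its product $b$ with $e^{-g}$ satisfies $|b|\le1$ on the disc and $|b(e^{i\theta_0})|=1$. The outward derivative of $\log|b|$ at that point is therefore nonnegative. By the Cauchy–Riemann equations, this derivative equals $\partial_\theta\arg b=R-\operatorname{Im}(q'/q)-\partial_\theta\operatorname{Im}g$. We obtain
$$
\frac{\operatorname{tr}(|X|P)}{\operatorname{tr}P}\le R-\partial_\theta\operatorname{Im}g(e^{i\theta})
$$
at $\theta_0$. The function $g$ does not depend on $\theta_0$, and the last term has mean zero. ∎

We also use the following result of [14, Theorem 4.19]. Let $\mu$ be a probability measure of full support on the subsets of $\{1,\dots,c\}$. Suppose that $\sum_S\mu(S)\prod_{i\in S}y_i\neq0$ whenever all $\operatorname{Im}y_i>0$. Then the conditional laws $\mu_j=\mu(\,\cdot\mid|S|=j)$ increase stochastically with $j$. Equivalently, by Strassen's theorem, there is a random chain $S_0\subset S_1\subset\dots\subset S_c$ in which $S_j$ has law $\mu_j$.

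*Proof of the inequality in Theorem 2.* Write $V=WP$ and $W'=iWX$. The exterior power $\Lambda^jV$ has radius $jr$ and polar decomposition $(\Lambda^jW)(\Lambda^jP)$. Let $\gamma_j(\theta)$ be the ratio in Lemma 1 for $F=\Lambda^jV$, so that $\langle\gamma_j\rangle\le jr$.

Fix $\theta$ and choose an orthonormal eigenbasis of $X$, with eigenvalues $\xi_1,\dots,\xi_c$. The induced basis of $\Lambda^j\mathbb C^c$ is indexed by the sets $S$ of size $j$. In this basis, $-i(\Lambda^jW)^*(\Lambda^jW)'$ is diagonal with entries $\xi(S)=\sum_{i\in S}\xi_i$. The diagonal entries of $\Lambda^jP$ are the principal minors $\det P_S$. Hence
$$
\gamma_j=\mathbb E_{S\sim\mu_j}|\xi(S)|,\qquad\text{where }\mu(S)\propto\det P_S .
$$

The generating polynomial of $\mu$ is proportional to $\det(P^{-1}+\operatorname{diag}y)$. It does not vanish when all $\operatorname{Im}y_i>0$, since the matrix then has positive definite imaginary part. We may therefore take a random chain as above. Each index enters the chain exactly once, so
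$$
\|X\|_*=\sum_{j=1}^c|\xi(S_j)-\xi(S_{j-1})|\le2\sum_{j<c}|\xi(S_j)|+|\xi(S_c)| .
$$
Taking expectations gives $\|W'\|_*=\|X\|_*\le2\sum_{j<c}\gamma_j+\gamma_c$. Averaging over $\theta$ gives the bound $c(c-1)r+cr=c^2r$. ∎

Sharpness is proved in Appendix B.1.

**Remark.** Let $X_+$ and $X_-$ be the positive and negative parts of $X$. Since $\gamma_c=|\operatorname{tr}X|$ and $\operatorname{tr}X_\pm=(\|X\|_*\pm\operatorname{tr}X)/2$, the proof also gives
$$
\langle\operatorname{tr}X_\pm\rangle\le\frac{c(c+1)}2\,r. \tag{1}
$$

### 5.2 Locality and Reach of LOT Layers

We now return to two variables and allow singular frequencies.

**Corollary 1 (Locality).** Every LOT layer of width $c$ and radius $r$ satisfies, for $x\ne0$ and $R>0$,
$$
\|W_x\|_*\le\frac{c^2r}{|x|_\infty},\qquad\sum_{|x|_\infty\ge R}\|W_x\|_F^2\le\frac{4c^2r}{R}.
$$

**Theorem 3 (Reach).** Let $0<\varepsilon<1$.

(a) There is $a_\varepsilon>0$ such that, for all $c,r\ge1$,
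$$
a_\varepsilon\,c^2r\le\operatorname{Reach}_\varepsilon(c,r)\le\frac{c^2r}{1-\varepsilon}.
$$

(b) If $\varepsilon<1/4$, then for every $c$,
$$
\frac{c(c+1)}2\le\liminf_{r\to\infty}\frac{\operatorname{Reach}_\varepsilon(c,r)}r\le\sup_{r\ge1}\frac{\operatorname{Reach}_\varepsilon(c,r)}r\le\frac{1+\varepsilon^{1/4}}{1-\sqrt2\,\varepsilon^{1/4}}\cdot\frac{c(c+1)}2 .
$$

The lower bounds are proved in Appendix B. The upper bounds and Corollary 1 are proved in Appendix C, together with the following comparison.

**Proposition 1.** Let $0<\varepsilon<1$, and consider kernels of width $c$ and radius $r$.

(a) If a product of $\ell$ Cayley layers $(I-V+V^*)(I+V-V^*)^{-1}$ $\varepsilon$-implements the shift by $x$, then $|x|_\infty\le2\ell cr$.

(b) Suppose $V(\theta)$ is invertible with condition number at most $\kappa$ at every frequency. If its LOT layer $\varepsilon$-implements the shift by $x$, then $|x|_\infty=O_\varepsilon\big(cr\log(2c\kappa)\big)$.

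**Comparison with Other Parametrizations.** The table lists the largest shift that one layer can implement. Its first two rows follow directly from the support of the layer.

| Conv. type | Largest shift |
|---|---|
| BCOP, or any kernel of radius $r$ | at most $r$ |
| SOC, with the series cut at degree $K$ | at most $Kr$ |
| Cayley | at most $2cr$ |
| LOT | $\Theta_\varepsilon(c^2r)$ |

**Discussion.** First, these results give a rigorous sense in which LOT is more expressive than the other parametrizations in the table. Second, [1] pads the input by the kernel size in order to emulate zero padding. Theorem 3 shows that such padding does not exclude wrap-around in general, although the Lipschitz certificate is unaffected.

Finally, quadratic reach has a numerical cost. By Proposition 1(b), it requires a condition number exponential in $c$. A Newton step enlarges a singular value by a factor of at most $3/2$, so such kernels need $\Omega(c)$ steps, whereas [1] uses ten. Our results describe what the parametrization can express. We run no experiments and do not claim that training finds these kernels.

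## 6 Conclusion

In this work, we show that the reach of a LOT layer is linear in its kernel radius and quadratic in its width. One layer can approximate every scalar one-dimensional 1-Lipschitz filter whose length is a small multiple of $c^2r$, and a sharp Bernstein inequality shows that this order cannot be exceeded. The exact asymptotic constant for the reach at fixed $r$ and growing $c$ remains open.

## Appendix A: Proof of Theorem 1

We use Jackson's theorem in its standard form. For each $N\ge0$, convolution with a suitable even, nonnegative trigonometric polynomial of radius $N$ and mean one approximates every $\Lambda$-Lipschitz periodic function within $O(\Lambda/(N+1))$. This applies to matrix-valued functions and to each variable in turn.

### A.1 Grading and Zooming

The *pivots* of a block matrix are the successive diagonal blocks produced by block Gaussian elimination.

**Lemma 2 (Grading).**

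(a) If $B$ is invertible and $\|E\|,\|F\|\le1/2$, then
$$
\big\|\operatorname{pol}\big((I+E)B(I+F)\big)-\operatorname{pol}B\big\|_F\le4(\|E\|_F+\|F\|_F).
$$

(b) Let $A(\theta)$ be a continuous periodic block matrix whose pivots $S_1,\dots,S_k$ are everywhere invertible. Put $D=\operatorname{diag}(\delta I,\delta^2I,\dots,\delta^kI)$, with the same block sizes. As $\delta\downarrow0$, $\operatorname{pol}(DAD)$ converges uniformly to $\operatorname{diag}(\operatorname{pol}S_1,\dots,\operatorname{pol}S_k)$.

*Proof.* (a) The path $B_s=(I+sE)B(I+sF)$, $0\le s\le 1$, satisfies $\dot B_s=E_sB_s+B_sF_s$, where $\|E_s\|_F\le2\|E\|_F$ and $\|F_s\|_F\le2\|F\|_F$. Fix $s$ and use singular bases, so that $B_s=\operatorname{diag}(\sigma_i)$. Differentiating the polar decomposition shows that the derivative $\Omega$ of the polar factor satisfies
$$
(\sigma_i+\sigma_j)\Omega_{ij}=(\dot B_s)_{ij}-\overline{(\dot B_s)_{ji}} .
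$$
Since $(\dot B_s)_{ij}=(E_s)_{ij}\sigma_j+\sigma_i(F_s)_{ij}$, we get $\|\Omega\|_F\le2(\|E_s\|_F+\|F_s\|_F)$. Now integrate over $s$.

(b) Write $A=LSU$, where $S=\operatorname{diag}(S_j)$ and $L,U$ are block unit lower and upper triangular. Then $DAD=(DLD^{-1})(DSD)(D^{-1}UD)$. The outer factors tend uniformly to $I$, and $\operatorname{pol}(DSD)=\operatorname{pol}S$. Apply (a). ∎

**Lemma 3 (Zooming).** Let $U(\theta)$ be periodic, unitary and $\Lambda_i$-Lipschitz in $\theta_i$. Let $0<\eta<1$, $\Delta>0$ and $t\in\mathbb R$. There is an everywhere invertible complex trigonometric polynomial $Q$, with radii $O(\Delta\Lambda_1/\eta)$ and $O(\Lambda_2/\eta)$, such that $\|\operatorname{pol}Q-U\|\le\eta$ whenever $|\theta_1-t|\le\Delta$.

*Proof.* A matrix within $\eta/2$ of a unitary matrix is invertible, and its polar factor is within $\eta$ of that unitary matrix. If $\Delta\ge1$, Jackson's theorem therefore suffices.

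Otherwise, take $t=0$ and define a new angle $\phi$ by
$$
e^{i\phi}=h/\bar h,\qquad h=\tau\cos(\theta_1/2)+i\sin(\theta_1/2),\qquad\tau=\tan(\Delta/2).
$$
Then $\tan(\theta_1/2)=\tau\tan(\phi/2)$. The band $|\theta_1|\le\Delta$ becomes $|\phi|\le\pi/2$, and on it $d\theta_1/d\phi\le2\tau\le2\Delta$.

Regard $U$ on this band as a function of $(\phi,\theta_2)$, and extend it to all $\phi$ by the symmetry $\phi\mapsto\pi-\phi$. The extension is unitary, with Lipschitz constants $2\Delta\Lambda_1$ and $\Lambda_2$. Approximate it within $\eta/2$ by a Jackson polynomial $\tilde Q$, whose radii $N_1,N_2$ have the stated orders.

Set $Q=|h|^{2N_1}\tilde Q$. This does not change the polar factor, since $h$ never vanishes. For $|k|\le N_1$, the function $|h|^{2N_1}e^{ik\phi}=h^{N_1+k}\bar h^{N_1-k}$ is a trigonometric polynomial of radius $N_1$ in $\theta_1$. Hence $Q$ has radii $N_1,N_2$ in the original variables. ∎

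### A.2 The Construction

Put $\eta=\varepsilon/5$. Implied constants below depend only on $\varepsilon$. Assume $n_1\ge n_2$, and set $\nu_i=1+n_i/r$ and $J=\lceil\sqrt{\nu_1/\nu_2}\,\rceil$. We allow complex coefficients until the last step.

**Step 1: a unitary target.** Let $T_0=(1-\eta)T$, and form the Halmos dilation
$$
U=\begin{pmatrix}T_0&(I-T_0T_0^*)^{1/2}\\(I-T_0^*T_0)^{1/2}&-T_0^*\end{pmatrix}.
$$
The classical Bernstein inequality gives $\|\partial_iT\|\le n_i$. The matrices under the square roots are at least $\eta I$, and the square root is Lipschitz on such matrices. Thus $U$ is unitary and $O(n_i)$-Lipschitz in $\theta_i$.

**Step 2: bands.** For $1\le j\le J$, let
$$
t_j=\frac{2\pi j}J,\qquad u_j(\theta_1)=\frac1J\sum_{l=0}^{J-1}e^{il(\theta_1-t_j)} .
$$
Then $\sum_j|u_j|^2=1$. Also $|u_j|\le\pi/(Jd_j)$, where $d_j$ is the distance from $\theta_1$ to $t_j$ on the circle. The indices with $d_j>K/J$ therefore contribute at most $2\pi^2\sum_{k\ge0}(K+2\pi k)^{-2}$ to the sum. Fix $K=O(1)$ so that this is at most $\eta$.

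Apply Lemma 3 with $t=t_j$ and $\Delta=K/J$. We get polynomials $Q_j$ of radii $N_1=O(n_1/J)$ and $N_2=O(n_2)$ such that, at every frequency,
$$
\Big\|\sum_j|u_j|^2\operatorname{pol}Q_j-U\Big\|\le3\eta. \tag{2}
$$

**Step 3: separation.** Let $A$ have $2J\times2J$ blocks of size $2m$. Its first block row is
$$
(F_1,\dots,F_{2J})=(I,Q_1,I,Q_2,\dots,I,Q_J),
$$
its subdiagonal blocks are $-I$, and its other blocks are zero. One elimination step leaves a matrix of the same form with first row $F_1^{-1}(F_2,\dots,F_{2J})$. By induction, the pivots are $F_1$ and $F_{k-1}^{-1}F_k$ for $k\ge2$. They are all invertible, and pivot $2j$ is $Q_j$.

**Step 4: routing.** Let $u\in\mathbb C^{2J}$ have $u_j$ in position $2j$ and zeros in the odd positions. It is a unit vector orthogonal to $e_1$. Hence
$$
H=\big(I-(e_1-u)(e_1-u)^*\big)\otimes I_{2m}
$$
is Hermitian and unitary, and its first block column is $u\otimes I_{2m}$.

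Set $M=H\,DAD\,H$. Then $\operatorname{pol}M=H\operatorname{pol}(DAD)H$. By Lemma 2(b), we can fix $\delta$ so that the first diagonal block of $\operatorname{pol}M$ is uniformly within $\eta/2$ of the sum in (2).

**Step 5: reduction to radius $r$.** We compute $y\mapsto My$ using a sequence of auxiliary channels. Each is a sum of radius-$r$ filters applied to the inputs and to earlier auxiliary channels. Write $z_i=e^{i\theta_i}$.

- To apply $H$, compute $s=((e_1-u)^*\otimes I)y$ by Horner's rule in $z_1^{-1}$. Then compute $z_1^ls$ for $l<J$, and form the output. This takes $O(mJ)$ channels.
- To apply $A$, write $F_k=\sum_{|a|\le N_1/r}\sum_{|b|\le N_2/r}z_1^{ra}z_2^{rb}F_{kab}$, with each $F_{kab}$ of radius $r$. Computing all $z_2^{rb}y_k$ takes $O(mJ\nu_2)$ channels. Horner's rule in $z_1^{r}$ and in $z_1^{-r}$ then gives the single sum $\sum_kF_ky_k$ with $O(m(1+N_1/r))$ further channels.
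- The other rows of $A$ and the factors $D$ take $O(mJ)$ channels.

The total, including the inputs, is $O\big(m(J\nu_2+\nu_1/J)\big)=O(m\sqrt{\nu_1\nu_2})$.

The vector $w$ of auxiliary channels satisfies $w=Nw+By$ and $My=Cw+Ey$, where $N,B,C,E$ have radius $r$ and $N$ is strictly lower triangular. Thus the radius-$r$ matrix
$$
\begin{pmatrix}I-N&-B\\C&E\end{pmatrix}
$$
has the invertible pivots $I-N$ and $E+C(I-N)^{-1}B=M$. Grade these two blocks by Lemma 2(b), with error at most $\eta/2$, and reorder the channels. The resulting complex kernel $V$ implements $T$ with error at most $\eta+3\eta+\eta/2+\eta/2=\varepsilon$.

**Step 6: real coefficients.** Replace each $V_x$ by
$$
\begin{pmatrix}\operatorname{Re}V_x&-\operatorname{Im}V_x\\\operatorname{Im}V_x&\operatorname{Re}V_x\end{pmatrix}.
$$
This doubles the width. The new symbol is
$$
G\operatorname{diag}\big(V(\theta),\overline{V(-\theta)}\big)G^*,\qquad G=\frac1{\sqrt2}\begin{pmatrix}I&I\\-iI&iI\end{pmatrix}.
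$$
The top-left block of its polar factor is $\big(W(\theta)+\overline{W(-\theta)}\big)/2$. Since $T$ has real coefficients, $\overline{T(-\theta)}=T(\theta)$, and the error is still at most $\varepsilon$. ∎

## Appendix B: Sharpness and Lower Bounds

For $|a|<1$, let $K_a(\theta)=(1-|a|^2)/|e^{i\theta}-a|^2$ be the Poisson kernel, which has mean one. We use the identity
$$
\frac d{d\theta}\arg\Big(e^{-is\theta}\prod_{k=1}^{2s}(e^{i\theta}-a_k)\Big)=\frac12\sum_{k=1}^{2s}K_{a_k}(\theta). \tag{3}
$$

**Lemma 4 (Prescribed phases).** Let $q_0=1$. For $1\le j\le c$, let $q_j$ be a nowhere vanishing trigonometric polynomial of radius $jr$ with real Fourier coefficients. Then $\operatorname{diag}\big(\operatorname{pol}(q_j/q_{j-1})\big)_{j=1}^c$ is a uniform limit of polar factors of real, everywhere invertible kernels of width $c$ and radius $r$.

*Proof.* After an arbitrarily small perturbation, $p_j=z^{jr}q_j$ is a polynomial in $z=e^{i\theta}$ of degree exactly $2jr$. Divide $p_j$ by $p_{j-1}$, divide the remainder by $p_{j-2}$, and continue. This gives
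$$
p_j=\sum_{i=1}^ja_{ij}\,p_{i-1},\qquad\deg a_{ij}\le2r .
$$
Form the matrix with entries $a_{ij}$ for $i\le j$, with $-1$ on the subdiagonal and zeros below it. Expansion along the last column shows that its leading minors obey the same recurrence, so they are $p_1,\dots,p_c$. Multiplying the matrix by $z^{-r}$ gives a kernel of radius $r$ with pivots $q_j/q_{j-1}$. Apply Lemma 2(b). ∎

### B.1 Sharpness in Theorem 2

Take $q_j$ of the form in (3), with $s=jr$ and zeros $\rho e^{\pm i\alpha}$. Choose all the angles $\alpha\in(0,\pi)$ to be distinct, also across different $j$. The functions $\psi_j=(\arg q_j)'$ are nonnegative and have mean $jr$. As $\rho\uparrow1$ they concentrate on disjoint finite sets, so
$$
\sum_{j=1}^c\langle|\psi_j-\psi_{j-1}|\rangle\longrightarrow\sum_{j=1}^c(2j-1)r=c^2r .
$$
The left side is the mean nuclear norm of the derivative of the diagonal matrix in Lemma 4. Arc length is lower semicontinuous under uniform limits. Hence real kernels come arbitrarily close to the bound $c^2r$. ∎

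### B.2 The Lower Bound in Theorem 3(a)

Apply Theorem 1 to a horizontal shift, and fill any unused channels with the identity. For $c\ge2C_\varepsilon$, this gives reach at least $r\lfloor(c/C_\varepsilon)^2-1\rfloor$. For smaller $c$, the kernel $e^{ir\theta_1}I$ gives reach at least $r$. ∎

### B.3 The Lower Bound in Theorem 3(b)

Here we need to approximate a phase without losing a constant factor in the radius.

**Lemma 5.** Let $g\ge0$ be continuous, periodic and even, with $\langle g\rangle<1$. For $N$ in a sequence tending to infinity, let $\omega_N$ be a periodic, Lipschitz, unimodular function with $\omega_N(-\theta)=\overline{\omega_N(\theta)}$. Suppose that $(\arg\omega_N)'/N\to g$ in $L^\infty$. Then there are nowhere vanishing trigonometric polynomials $q_N$ of radius $N$, with real Fourier coefficients, such that $\operatorname{pol}q_N-\omega_N\to0$ uniformly.

*Proof.* Fix a small $\delta>0$. Approximate $g$ by its Poisson integral, and that integral by a symmetric Riemann sum with rational weights. This gives a positive integer $M$ and points $a_1,\dots,a_{2s}$ of the disc, in conjugate pairs, with
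$$
\Big\|\frac1{2M}\sum_kK_{a_k}-g\Big\|_\infty\le\delta .
$$
Taking means gives $s/M\le\langle g\rangle+\delta$.

Let $p$ be the corresponding trigonometric polynomial in (3), and let $l=\lfloor N/M\rfloor$. For large $N$, the unimodular function $\omega_N/\operatorname{pol}(p^l)$ is $2\delta N$-Lipschitz. Its Jackson approximation $v$ of radius $\lfloor\sqrt\delta N\rfloor$ has real Fourier coefficients and error $O(\sqrt\delta)$.

For small $\delta$, the product $p^lv$ has no zeros, and its radius is at most $(\langle g\rangle+\delta+\sqrt\delta)N\le N$. Its polar factor is within $O(\sqrt\delta)$ of $\omega_N$. Letting $\delta$ tend to zero sufficiently slowly with $N$ proves the lemma. ∎

We now make pivot $j$ carry the shift on a band of length proportional to $j$. Fix $0<\beta<c(c+1)/2$ and put $n=\lfloor\beta r\rfloor$. Implied constants below are independent of $r$.

**Bands.** Divide $[0,\pi]$ into consecutive intervals of lengths $2\pi j/(c(c+1))$, for $1\le j\le c$. Let $I_j$ be the closed $\tau$-neighbourhood of the $j$-th interval in $[0,\pi]$.

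Set $g_0=0$. Inductively, choose a continuous $g_j:[0,\pi]\to[0,j\beta]$ that equals $g_{j-1}+\beta$ on $I_j$ and vanishes at distance more than $\tau$ from $I_j$. Outside a set of length $O(\tau)$, this function is $\beta$ times the indicator of the $j$-th interval. Extend it evenly. Its mean tends to $2\beta j/(c(c+1))<j$ as $\tau\to0$. We fix $\tau>0$ so that $\langle g_j\rangle<j$ for all $j$.

**Phases.** Set $\varphi_0=0$. We construct Lipschitz functions $\varphi_j$ on $[0,\pi]$ with
$$
\varphi_j=\varphi_{j-1}+n\theta\ \text{ on }I_j,\qquad\varphi_j'=\frac n\beta g_j+O(1),\qquad\varphi_j(0),\varphi_j(\pi)\in\pi\mathbb Z .
$$
The first condition defines $\varphi_j$ on $I_j$. By induction, it implies the second condition there, and the third at any of the points $0,\pi$ that lies in $I_j$. On each remaining interval, continue $\varphi_j$ with derivative $ng_j/\beta$ plus a bounded constant, chosen to meet the endpoint condition.

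The function $e^{i\varphi_j}$ extends continuously to the circle by conjugate symmetry. Apply Lemma 5 with $N=jr$ and $g=g_j/j$, and then apply Lemma 4. We obtain real, everywhere invertible kernels $B_r$ of radius $r$ such that $\operatorname{pol}B_r$ is uniformly within $o(1)$ of $\operatorname{diag}(e^{i(\varphi_j-\varphi_{j-1})})$. The $j$-th entry of this matrix equals $e^{in\theta}$ when $|\theta|\in I_j$.

**Routing.** Taking square roots of a partition of unity gives a continuous, even, nonnegative unit vector $u(\theta)\in\mathbb R^c$ with $u_j(\theta)=0$ unless $|\theta|\in I_j$. Put $v=e_1+u$ and $H=2vv^\top/\|v\|^2-I$. The matrix $H$ is orthogonal and $He_1=u$. Hence the top-left entry of $H^\top(\operatorname{pol}B_r)H$ is $e^{in\theta}+o(1)$, uniformly.

Choose a real matrix cosine polynomial $L=H(I+E)$ with $\|E\|_F\le\varepsilon/16$ everywhere. Its radius $r_0$ does not depend on $r$. The kernel $L^\top B_rL$ is real and has radius $r+2r_0$. By Lemma 2(a), its polar factor is within $\varepsilon/2$ of $H^\top(\operatorname{pol}B_r)H$.

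Thus $\operatorname{Reach}_\varepsilon(c,r+2r_0)\ge\lfloor\beta r\rfloor$ for all large $r$. Letting $\beta\uparrow c(c+1)/2$ finishes the proof. ∎

## Appendix C: Upper Bounds

**Reduction to Invertible Slices.** Suppose $\det V\not\equiv0$. For almost every $\theta_2$, the slice $V(\cdot,\theta_2)$ is a Laurent polynomial in $z=e^{i\theta_1}$ whose determinant has finitely many zeros. Replacing $z$ by $\rho z$, with $\rho<1$ close to one, keeps the radius and makes the slice invertible on the circle. As $\rho\uparrow1$, the polar factors converge to $W(\cdot,\theta_2)$ outside a finite set. By bounded convergence, the integral estimates below need only be proved for invertible slices. We write $\theta+h$ for $(\theta_1+h,\theta_2)$.

### C.1 Proof of Corollary 1

On an invertible slice, integration by parts and Theorem 2 bound the nuclear norm of the Fourier coefficient at $x_1\ne0$ by $c^2r/|x_1|$. Integrating against $e^{-ix_2\theta_2}$, and exchanging the two variables if necessary, gives the first claim.

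The difference $Y$ of two unitary matrices satisfies $\|Y\|_F^2\le2\|Y\|_*$. For $h>0$, Parseval's identity and Theorem 2 therefore give
$$
\sum_x(2-2\cos hx_1)\|W_x\|_F^2=\big\langle\|W(\theta+h)-W(\theta)\|_F^2\big\rangle\le2hc^2r .
$$
Average over $h\in[0,2/R]$. The averaged weight is at least one when $|x_1|\ge R$, so these taps contribute at most $2c^2r/R$. Adding the same bound for $x_2$ gives the second claim. ∎

### C.2 The Upper Bounds in Theorem 3

Suppose $W$ $\varepsilon$-implements the shift by $x$. By symmetry, we may assume $x_1=n=|x|_\infty>0$. The top-left entry of $W_x$ has modulus at least $1-\varepsilon$, so Corollary 1 gives the bound in (a).

For (b), put $\lambda=\varepsilon^{1/4}$ and $h=\pi\lambda/n$, and define
$$
f(e^{it})=\min\{t,\ \lambda(2\pi-t)\},\qquad0\le t\le2\pi .
$$
This function is nonnegative, vanishes at $1$, and has slopes in $[-\lambda,1]$. Also $f(e^{i\pi\lambda})=\pi\lambda$.

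Let $U_s=W(\theta)^*W(\theta+s)$. On an invertible slice, this is an analytic unitary path with $U_0=I$ and $\dot U_s=iU_sX(\theta+s)$. By Rellich's theorem, it has analytic eigenvalues $e^{i\alpha_l(s)}$ and orthonormal eigenvectors $v_l(s)$, and $\dot\alpha_l=v_l^*Xv_l$. It follows that
$$
\frac d{ds}\operatorname{tr}f(U_s)\le\operatorname{tr}X_+(\theta+s)+\lambda\operatorname{tr}X_-(\theta+s)
$$
for almost every $s$. Integrating and using (1), we obtain, for every LOT layer,
$$
\langle\operatorname{tr}f(U_h)\rangle\le h(1+\lambda)\frac{c(c+1)}2r. \tag{4}
$$

On the other hand, implementation of the shift gives $\|W(\theta)e_1-e^{ix\cdot\theta}e_1\|^2\le2\varepsilon$ almost everywhere. Hence $\|(U_h-e^{i\pi\lambda}I)e_1\|\le2\sqrt2\lambda^2$. The unitary matrix $U_h$ therefore has an eigenvalue within arc distance $\pi\sqrt2\lambda^2$ of $e^{i\pi\lambda}$, and
$$
\operatorname{tr}f(U_h)\ge\pi\lambda(1-\sqrt2\lambda).
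$$
Substituting this and $h=\pi\lambda/n$ into (4) gives the bound in (b). ∎

### C.3 Proof of Proposition 1

A continuous function at distance less than one from $e^{ix\cdot\theta}$ has no zeros, and its winding number in $\theta_i$ is $x_i$. A nowhere vanishing trigonometric polynomial of radius $N$ has winding number at most $N$ in absolute value.

(a) By Cramer's rule, each entry of the product is a ratio of trigonometric polynomials of radius $\ell cr$, and the denominator never vanishes. Hence $|x_i|\le2\ell cr$.

(b) Let $\phi=\|V\|_F$. The singular values of $V/\phi$ lie in $[(\sqrt c\,\kappa)^{-1},1]$. For every $s>0$,
$$
1=\frac1\pi\int_{\mathbb R}\operatorname{sech}(y-\log s)\,dy=\frac2\pi\int_{\mathbb R}\frac{se^y}{s^2+e^{2y}}\,dy .
$$
Truncate the integral to $[-\log(\sqrt c\,\kappa)-A,\,A]$ and take a Riemann sum, with $A$ and the step size depending only on $\varepsilon$. This gives $M=O_\varepsilon(\log(2c\kappa))$ pairs $w_l,t_l>0$ such that $\sum_lw_ls/(s^2+t_l^2)$ is within $(1-\varepsilon)/2$ of one on the interval of singular values. By the singular value decomposition,
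$$
G=\phi\sum_{l=1}^Mw_l\,V\big(V^*V+t_l^2\phi^2I\big)^{-1}
$$
is within $(1-\varepsilon)/2$ of $W$. Thus $G_{11}$ has winding number $x_i$ in $\theta_i$, and so does $G_{11}/\phi$.

Since $\phi^2$ is a trigonometric polynomial of radius $2r$, Cramer's rule writes $G_{11}/\phi$ as a trigonometric polynomial of radius $2crM$ divided by a positive function. Hence $|x_i|\le2crM$. ∎
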